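\documentclass[letterpaper, 11pt, reqno]{amsart}
\usepackage[margin = 1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools, enumitem}
\usepackage[colorlinks = true, linkcolor = black, citecolor = black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\CDPexp}{\mathrm{CDP}_{\mathrm{exp}}}
\newcommand{\CDPsat}{\mathrm{CDP}_{\mathrm{sat}}}

\title[What critically damped Polyak stepsizes minimize]{What critically damped Polyak stepsizes minimize: implicit square-root regularization at the edge of stability}
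\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Critically damped Polyak (CDP) stepsizes are known to reduce the sharpness $\lambda_1(\nabla^2\cL)$ along a nondegenerate manifold of zero-loss solutions. We identify the objective behind this behavior without assuming that such a manifold exists. CDP has an explicit Lyapunov function, which decreases at every step while the iterates oscillate at the edge of stability. For nonnegative analytic losses with a simple top Hessian eigenvalue, we deduce convergence to a point or a period-two orbit. Its center is stationary, up to a lower-order error, for
\[
\log\lambda_1 + 2\sqrt{\tilde\kappa\,\cL},
\]
where $\tilde\kappa$ is an explicit correction of the damping parameter. The minima may be singular and the minimum loss may be positive. When the damping is capped, all constants are independent of the dimension and of the small Hessian eigenvalues. We also find the exact damping threshold for interpolation, which can be infinite. Finally, on diagonal linear networks with uncentered data and small label noise, CDP with capped damping converges to a weighted square-root Lasso estimator. It attains the minimax rate for sparse regression without a penalty, injected noise, small initialization, early stopping, or knowledge of the noise level.
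\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The stepsizes of gradient descent (GD),
\[
\theta_{k+1} = \theta_k - \eta(\theta_k)\nabla\cL(\theta_k),
\]
affect which model training produces as well as how long it takes. Caporali, Altschuler, and Hanin \cite{CAH26} turned this observation into an algorithm. Their \textit{critically damped Polyak (CDP)} rule
\begin{equation}\label{eq:cdp}
\eta(\theta) = 4e^{-\kappa\cL(\theta)}\frac{\cL(\theta)}{\norm{\nabla\cL(\theta)}^2}
\end{equation}
enlarges the stepsize of \cite{Pol87} so that the iterates oscillate across the minima of a nonnegative loss. They assume that the zeros of $\cL$ form a manifold, that the Hessian is positive definite in the normal directions, and that its top eigenvalue $\lambda_1$, the \textit{sharpness}, is simple. For large damping $\kappa$, they prove that the loss tends to zero while the projected iterates descend $\log\lambda_1$.

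Many losses met in training do not fit this picture. Neural network Hessians have a bulk of eigenvalues near zero \cite{GKX19}, whereas the constants in \cite{CAH26} depend on the smallest nonzero eigenvalue. The set of minima can be singular. With noisy labels, zero loss may be unattainable or undesirable. In these cases the algorithm has to trade loss against sharpness, and a flow on the set of minima cannot describe that trade. We ask which objective CDP is optimizing, and whether optimizing it improves the trained model.

\begin{theorem}[Informal]\label{thm:informal}
Let $\cL \geq 0$ be analytic, with a simple top Hessian eigenvalue on a compact region containing the iterates. Let $\kappa$ be large, and start from a point of small loss that has a fixed share of its loss in the top eigendirection. After boundedly many steps, an explicit function of three consecutive CDP iterates decreases at every step. The iterates converge to a zero of $\cL$ or to a period-two orbit. The center of the limit is stationary for
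\begin{equation}\label{eq:J}
\cJ_{\tilde\kappa}(\theta) \coloneqq \log\lambda_1(\theta) + 2\sqrt{\tilde\kappa\,\cL(\theta)}, \qquad \tilde\kappa \approx \kappa,
\end{equation}
exactly in the first case and up to an error $\cO(1/\kappa)$ in the second.
\end{theorem}

Theorem~\ref{thm:main} is the formal statement. Several features deserve comment.
\begin{itemize}[label = {--}]
\item \textit{No manifold of minima.} We assume nothing about the shape of the zero set or the small Hessian eigenvalues. If the damping factor is kept above a constant close to $1$, a variant that we call $\CDPsat$, all constants are also independent of the dimension. That version covers losses with a small positive minimum.

\item \textit{Damping is a regularization parameter.} Up to scaling, \eqref{eq:J} is $\sqrt{\cL} + (2\sqrt{\tilde\kappa})^{-1}\log\lambda_1$. Since $\sqrt{\cL}$ has a kink at a nondegenerate minimum, a weak penalty does not move the solution off the zero set. This explains why CDP interpolates for large $\kappa$ in \cite{CAH26}.

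\item \textit{An exact interpolation threshold.} Theorem~\ref{thm:threshold} gives a formula for the critical damping $\kappa_c(p)$ at a minimum $p$. Below it, no aligned trajectory converges to $p$. Above it, a nondegenerate flat minimum attracts all nearby aligned trajectories.

\item \textit{Adaptation to noise.} Penalizing the root of the loss is the device by which the square-root Lasso adapts to an unknown noise level \cite{BCW11}. Theorem~\ref{thm:sparse} shows that $\CDPsat$ inherits this property in sparse regression. Started next to an overfitted solution, it converges to an estimator with the minimax rate of error.

\item \textit{Scope.} Like \cite{CAH26}, we need a gap below $\lambda_1$ and an aligned starting point of small loss. The general theorem gives stationarity and not global optimality. In the regression problem we prove both the gap and the boundedness of the iterates.
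\end{itemize}

\subsection{Examples}

The values below follow from formula \eqref{eq:kappac}.

\subsubsection{A well-conditioned minimum}
For $\cL = \frac12(\theta^{(1)}\theta^{(2)} - 1)^2$ and $p = (1,1)$, both terms of \eqref{eq:kappac} equal $9/8$, so $\kappa_c(p) = 0$. Every $\kappa > 0$ therefore gives local convergence to $p$, in agreement with the experiments of \cite{CAH26}.

\subsubsection{An ill-conditioned minimum}
For $\cL = \frac12 e^{\theta^{(2)}}(\theta^{(1)})^2 + \frac{\mu}{2}(\theta^{(2)})^2$ with $0 < \mu < 1$, we get $\kappa_c(0) = 1/(2\mu)$. Any theorem that concludes with zero loss must thus depend on the smallest eigenvalue.

\subsubsection{A singular minimum}
For $\cL = \frac12 e^{\theta^{(2)}}(\theta^{(1)})^2 + (\theta^{(2)})^4$, the origin is the only zero and $\kappa_c(0) = \infty$. However large the damping, the trajectories of Theorem~\ref{thm:informal} converge to a period-two orbit with positive loss.

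\subsection*{Outline}
Section~\ref{sec:prior} discusses earlier work, Section~\ref{sec:main} states the results, and Section~\ref{sec:outline} derives the identities on which they rest. Appendix~\ref{app:general} contains the general proofs and Appendix~\ref{app:sparse} treats sparse regression.

\section{Prior Work}\label{sec:prior}

\textit{Sharpness reduction near a manifold}. The closest work is \cite{CAH26}, from which we take the algorithm, the alignment factor, and the mechanism behind Lemma~\ref{lem:align}. A nondegenerate manifold of minima also underlies the analyses of normalized GD \cite{ALP22}, label-noise SGD \cite{LWA22}, Sharpness-Aware Minimization \cite{WML23}, and GD with a large constant stepsize \cite{Gan26, MV26}. Josz \cite{Jos26} treats normalized GD with diminishing stepsizes on possibly nonsmooth objectives, given a suitable auxiliary Lyapunov function.

\textit{Implicit objectives}. Damian, Ma, and Lee \cite{DML21} show that SGD with injected label noise reaches approximate stationary points of the loss plus a Hessian regularizer. Theorem~\ref{thm:main} is a counterpart for a deterministic method. It concerns the limit of the whole trajectory, and its objective contains the root of the loss. For a constant stepsize at the edge of stability \cite{CKL21}, the iterates have been compared with descent under a sharpness constraint \cite{DNL23, CDT25}.

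\textit{Variational structure}. Litman \cite{Lit26} introduced the edge coupling $\cL(x) + \cL(y) - \norm{x-y}^2/(2\eta)$. Its partial critical points are constant-stepsize GD steps, and its critical points are fixed points and period-two orbits; see also \cite{Reg26}. Our potential \eqref{eq:A} is the analogous object for Polyak-type rules. The new point is that, after a small correction, it is monotone along trajectories. The threshold \eqref{eq:kappac} involves the same derivatives as the period-doubling coefficients in \cite{Lit26, Gan26}. We pass from descent to convergence by the argument of \cite{AMA05} and the inequality of \cite{Kur98}.

\textit{Sparse regression}. GD on diagonal linear networks attains optimal rates with small initialization and early stopping \cite{VKR19, ZYH22}, and injected label noise leads to a weighted Lasso \cite{PRF22}. Large stepsizes favor interpolators of small $\ell_1$ norm when the data are uncentered \cite{NRSS22, EPGF23}. As in \cite{EPGF23}, we sum logarithms of the coordinate updates. Our limit, however, need not interpolate. Once the estimator is identified, its error analysis follows \cite{BCW11}.

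\section{Main results}\label{sec:main}

Throughout, $\cL\colon\real^d\to[0,\infty)$ is real analytic. At any point $\theta$, let $\lambda_1(\theta)\geq\lambda_2(\theta)$ be the two largest eigenvalues of $\nabla^2\cL(\theta)$, with $\lambda_2 = 0$ if $d = 1$, and let $v_1(\theta)$ be a unit top eigenvector. We study $\theta_{k+1} = T(\theta_k)$, where
\begin{equation}\label{eq:T}
T(\theta) \coloneqq \theta - \eta(\theta)\nabla\cL(\theta), \qquad \eta(\theta) \coloneqq \frac{\phi(\cL(\theta))}{\norm{\nabla\cL(\theta)}^2}, \qquad \phi(\ell) \coloneqq 4\ell\,\chi(\kappa\ell).
\end{equation}
The rule $\CDPexp$ in \eqref{eq:cdp} has $\chi(t) = e^{-t}$. The saturated rule $\CDPsat$ has
\[
\chi(t) = 1 - \frac{at}{a+t}, \qquad 0 < a \leq 1.
\]
Both profiles equal $1 - t + \cO(t^2)$, and $a = 1$ gives the rational rule of \cite{CAH26}.

\begin{definition}\label{def:gapped}
Let $\delta\in(0,\frac12]$ and $M > 0$. The loss is \textit{$(\delta, M)$-gapped} on a set $\Omega$ if, for each $\theta\in\Omega$,
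\begin{itemize}[label = {--}]
\item $\lambda_1(\theta) > 0$ and $\lambda_2(\theta)\leq(1-\delta)\lambda_1(\theta)$;
\item $\norm{\nabla^j\cL(\theta')}_{\mathrm{op}}\leq M^{j-2}\lambda_1(\theta)^{j/2}$ for $j = 3,4,5$, whenever $\norm{\theta'-\theta}\leq M^{-1}\lambda_1(\theta)^{-1/2}$.
\end{itemize}
\end{definition}

This holds for some $(\delta, M)$ on every compact set where $\lambda_1$ is positive and simple. The \textit{alignment factor}
\[
\alpha(\theta)\coloneqq\frac{\ip{v_1(\theta)}{\nabla\cL(\theta)}^2}{2\lambda_1(\theta)\cL(\theta)}
\]
is the share of the loss that a Newton step along $v_1$ removes in the quadratic model. Put $G(t)\coloneqq\int_0^t(\chi(\tau)^{-1}-1)\,\mathrm d\tau/\tau\geq0$ and define the \textit{two-point potential}
\begin{equation}\label{eq:A}
A(x,y)\coloneqq\log\frac{8\sqrt{\cL(x)\cL(y)}}{\norm{x-y}^2}+\frac{G(\kappa\cL(x))+G(\kappa\cL(y))}{2}.
\end{equation}
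Along a trajectory, write
\[
h_k\coloneqq\norm{\theta_{k+1}-\theta_k},\qquad e_k\coloneqq\frac{\theta_{k+2}-\theta_k}{h_k},\qquad V_k\coloneqq A(\theta_k,\theta_{k+1})+\frac{\norm{e_k}^2}{\delta}.
\]

\begin{theorem}[Descent, convergence, and the implicit objective]\label{thm:main}
Let $\delta,\nu\in(0,\frac12]$ and $\Lambda\geq1$. There are $a = a(\delta) > 0$ and constants $c, C, k_0 > 0$ depending only on $\delta,\nu,\Lambda$ for which the following holds. Let $\cL$ be $(\delta,M)$-gapped on a bounded set $\Omega$. Run $\CDPsat$ with $\kappa\geq CM^2$ from a point $\theta_0\in\Omega$ such that
\[
0<\cL(\theta_0)\leq c/\kappa,\qquad\alpha(\theta_0)\geq\nu,\qquad\lambda_1(\theta_0)\leq\Lambda\inf_\Omega\lambda_1.
\]
Assume that $\Omega$ contains every iterate that lies in the sublevel set
\begin{equation}\label{eq:sublevel}
\{\theta:\cL(\theta)\leq C/\kappa,\ \lambda_1(\theta)\leq3\lambda_1(\theta_0)\}.
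\end{equation}
\begin{enumerate}[label = \textup{(\roman*)}]
\item All iterates are defined and lie in \eqref{eq:sublevel}. For $k\geq k_0$ we have $\alpha(\theta_k)\geq0.999$ and
\[
V_{k+1}\leq V_k-\tfrac12\norm{e_k}^2,\qquad\sum_{k\geq k_0}\norm{e_k}^2\leq2\log\Lambda+1.
\]
\item We have $\sum_k\norm{\theta_{k+2}-\theta_k}<\infty$. Hence $\theta_{2k}\to x$ and $\theta_{2k+1}\to y$ for some $x,y$.
\item If $x\neq y$, then $\{x,y\}$ is a period-two orbit. Its center and mean loss,
\[
z\coloneqq\frac{\eta(x)x+\eta(y)y}{\eta(x)+\eta(y)},\qquad\ell\coloneqq\frac{\cL(x)+\cL(y)}2,
\]
satisfy $\cL(z)>0$ and, for some $\tilde\kappa\in[c\kappa,C\kappa]$,
\[
\norm{\nabla\cJ_{\tilde\kappa}(z)}\leq CM^3\sqrt{\lambda_1(z)}\,\ell,\qquad\Bigl|\tilde\kappa-\frac{1-\chi(\kappa\ell)}{\ell\,\chi(\kappa\ell)^2}\Bigr|\leq CM^2.
\]
\item If $x=y$, then $\cL(x)=0$. For some $\tilde\kappa$ with $|\tilde\kappa-\kappa|\leq M^2$, every one-sided directional derivative of $\cJ_{\tilde\kappa}$ at $x$ is nonnegative.
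\end{enumerate}
The same holds for $\CDPexp$ if $\kappa$ also exceeds a threshold that may depend on $\cL$ and $\Omega$. For either rule, $\tilde\kappa/\kappa\to1$ as $\kappa\to\infty$ with $\cL,\Omega,\delta,M,\nu,\Lambda$ fixed.
\end{theorem}

The localization hypothesis is automatic if $\Omega$ contains the set \eqref{eq:sublevel}. In (iii), the natural scale of $\nabla\log\lambda_1$ is $M\sqrt{\lambda_1}$. The error is smaller than this by a factor of order $M^2\ell=\cO(M^2/\kappa)$.

The second result determines when CDP interpolates. Let $p$ be a zero of $\cL$ at which $\lambda_1$ is positive and simple. With all quantities evaluated at $p$ and $c_j\coloneqq\nabla^j\cL[v_1,\dots,v_1]$, set
\begin{equation}\label{eq:kappac}
\kappa_c(p)\coloneqq\sup_{w\in\real^d}\Bigl\{\ip{\nabla\log\lambda_1}{w}-\tfrac12w^T\nabla^2\cL\,w\Bigr\}-\beta(p),\qquad\beta(p)\coloneqq\frac{c_4}{6\lambda_1^2}+\frac{4c_3^2}{9\lambda_1^3}.
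\end{equation}
This is finite exactly when $\nabla\lambda_1(p)$ is orthogonal to the kernel of the Hessian.

\begin{theorem}[Interpolation threshold]\label{thm:threshold}
Consider either rule, with any $\kappa>0$ and any $a\in(0,1]$.
\begin{enumerate}[label = \textup{(\alph*)}]
\item If a trajectory with $\limsup_k\alpha(\theta_k)>0$ converges to $p$, then $\kappa\geq\kappa_c(p)$.
\item Suppose that, near $p$, the zeros of $\cL$ form a manifold $\cM$ whose tangent spaces are the kernels of the Hessian. Suppose that $p$ is a strict local minimum and an isolated critical point of $\lambda_1|_\cM$. If $\kappa>\kappa_c(p)$ and $\nu>0$, then every trajectory that starts sufficiently close to $p$ with $\cL(\theta_0)>0$ and $\alpha(\theta_0)\geq\nu$ converges to $p$.
\end{enumerate}
\end{theorem}

The third result concerns noisy sparse regression. Let $X\in\real^{n\times d}$ have independent $\mathcal N(1,1)$ entries, and let $Y=Xw_\star+\sigma Z$ for an independent standard Gaussian vector $Z$. The signal $w_\star$ has $s_\star\geq1$ nonzero entries, and $R\coloneqq\norm{w_\star}_1$. We train the diagonal linear network
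\[
w_j(\theta)\coloneqq(\theta^{(j)})^2-(\theta^{(d+j)})^2,\qquad\cL(\theta)\coloneqq\frac1{2n}\norm{Xw(\theta)-Y}^2,\qquad\theta\in\real^{2d},
\]
using $\CDPsat$ with the absolute constant $a=a(1/10)$. Write $\eta_k\coloneqq\eta(\theta_k)$.

\begin{theorem}[CDP computes a square-root Lasso]\label{thm:sparse}
For $D\geq1$ and $\nu\in(0,\frac12]$ there are $c,C>0$ with the following property. Suppose that
\[
Cs_\star\leq\kappa R^2\leq\frac{cn}{\log d},\qquad\sigma\sqrt{s_\star}\leq cR.
\]
With probability at least $1-C/d$, for every $\theta_0$ with no zero coordinate such that $\norm{\theta_0}^2\leq DR$, $0<\cL(\theta_0)\leq c/\kappa$, and $\alpha(\theta_0)\geq\nu$, the limit
\[
\hat w\coloneqq\lim_{k\to\infty}\frac{\eta_kw(\theta_k)+\eta_{k+1}w(\theta_{k+1})}{\eta_k+\eta_{k+1}}
\]
exists. It is an exact minimizer of
\begin{equation}\label{eq:lasso}
\frac{\norm{Xw-Y}}{\sqrt n}+\sum_{j=1}^d\omega_j|w_j|,\qquad\text{for some weights with }c\leq\omega_jR\sqrt\kappa\leq C,
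\end{equation}
and $\norm{\hat w-w_\star}\leq C\sigma\sqrt{s_\star/(\kappa R^2)}$. In particular, the choice $\kappa\asymp n/(R^2\log d)$ gives
\[
\norm{\hat w-w_\star}=\cO\Bigl(\sigma\sqrt{\frac{s_\star\log d}{n}}\Bigr).
\]
\end{theorem}

We make two remarks on this statement.
\begin{itemize}[label = {--}]
\item The last bound is the minimax rate for sparse regression when, say, $s_\star\leq\sqrt d$ \cite{RWY11}. The tuning uses $R$ up to a constant factor but does not use $\sigma$. For $\sigma=0$ the recovery is exact.
\item One may start at $p+\eps v_1(p)$ for small $\eps$, where $p$ is any interpolating point with no zero coordinate and $\norm p^2<DR$. Remark~\ref{rem:warmup} handles larger starting points. At the optimal tuning, the conditions on $\theta_0$ can be met only if $\sigma=\cO(R\sqrt{\log d/n})$, so this is a result about small noise.
\end{itemize}

\section{Proof outline}\label{sec:outline}

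We begin with three exact identities, valid for any loss. Write $g$ and $H$ for the gradient and Hessian at $x$, and $P\coloneqq gg^T/\norm g^2$. The definition of $G$ gives
\[
\nabla_xA(x,y)=\frac{2g}{\phi}-\frac{2(x-y)}{\norm{x-y}^2},
\]
where $\phi$ is evaluated at $\cL(x)$. If $y=T(x)$, then $x-y=\eta g$ and $\norm{x-y}^2=\eta\phi$. Therefore
\begin{equation}\label{eq:crit}
\nabla_xA(x,y)\big|_{y=T(x)}=0.
\end{equation}
Differentiating again, with $u\coloneqq(x-y)/\norm{x-y}$,
\begin{equation}\label{eq:hessA}
\nabla_x^2A(x,y)=\frac{2H}\phi-\frac{2\phi'gg^T}{\phi^2}-\frac{2(I-2uu^T)}{\norm{x-y}^2}.
\end{equation}
At $y=T(x)$ this equals $-2S/\norm{x-y}^2$, where $S\coloneqq I+(\phi'-2)P-\eta H$. The same symmetric matrix governs the Jacobian of the update. Since $\nabla\eta=(\phi'g-2\eta Hg)/\norm g^2$,
\begin{equation}\label{eq:DT}
DT(x)=I-\eta H-\phi'P+2\eta PH=(I-2P)S,
\end{equation}
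and the factor $I-2P$ is orthogonal.

Because $A$ is symmetric, passing from $A(\theta_k,\theta_{k+1})$ to $A(\theta_{k+1},\theta_{k+2})$ just moves one argument from $\theta_k$ to $\theta_{k+2}$. By \eqref{eq:crit} there is no linear term, so $A$ changes by about $-e_k^TSe_k$. By \eqref{eq:DT}, $\norm{e_{k+1}}\approx\norm{Se_k}$. Hence
\[
V_{k+1}-V_k\approx-e_k^T\bigl(S+\delta^{-1}(I-S^2)\bigr)e_k.
\]
For aligned iterates, $\phi'\approx4$, $P\approx v_1v_1^T$, and $\eta\approx2/\lambda_1$. The eigenvalues of $S$ are then about $1-2\lambda_i/\lambda_1$ for $i\geq2$, and about $+1$ in the direction $v_1$. They lie essentially in $[-1+2\delta,1]$, where $\tau+\delta^{-1}(1-\tau^2)\geq1$. This gives descent, and small Hessian eigenvalues cause no difficulty. For a constant stepsize the corresponding matrix is $I-\eta H$, which has eigenvalue $-1$ along $v_1$, and the argument fails. The adaptivity of the Polyak rule reverses this one sign.

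The square root comes from the amplitude of the oscillation. Suppose that $x$ and $y$ lie on opposite sides of a center $z$ along $v_1$, and that both have loss $\cL(z)+\rho$, where $\rho=\lambda_1\norm{x-y}^2/8$. For $\cL(z)\ll\rho\ll1/\kappa$,
\[
A(x,y)\approx\log\lambda_1(z)+\frac{\cL(z)}\rho+\kappa\rho.
\]
Minimizing over $\rho$ gives $\cJ_\kappa(z)$. Lemma~\ref{lem:chord} is the rigorous form of this calculation.

{\footnotesize
\begin{thebibliography}{EPGF23}
\bibitem[ALP22]{ALP22} S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. \textit{ICML}, 2022.
\bibitem[AMA05]{AMA05} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \textit{SIAM J. Optim.} 16, 2005.
\bibitem[BCW11]{BCW11} A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \textit{Biometrika} 98, 2011.
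\bibitem[CAH26]{CAH26} F. Caporali, J. M. Altschuler, and B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475, 2026.
\bibitem[CDT+25]{CDT25} J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. \textit{ICLR}, 2025.
\bibitem[CKL+21]{CKL21} J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \textit{ICLR}, 2021.
\bibitem[DM94]{DM94} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \textit{Israel J. Math.} 85, 1994.
\bibitem[DML21]{DML21} A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. \textit{NeurIPS}, 2021.
\bibitem[DNL23]{DNL23} A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. \textit{ICLR}, 2023.
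\bibitem[EPGF23]{EPGF23} M. Even, S. Pesme, S. Gunasekar, and N. Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. \textit{NeurIPS}, 2023.
\bibitem[Gan26]{Gan26} E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.
\bibitem[GKX19]{GKX19} B. Ghorbani, S. Krishnan, and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. \textit{ICML}, 2019.
\bibitem[Jos26]{Jos26} C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.
\bibitem[Kur98]{Kur98} K. Kurdyka. On gradients of functions definable in o-minimal structures. \textit{Ann. Inst. Fourier} 48, 1998.
\bibitem[Lit26]{Lit26} E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
\bibitem[Loj65]{Loj65} S. \L ojasiewicz. \textit{Ensembles semi-analytiques}. IHES lecture notes, 1965.
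\bibitem[LWA22]{LWA22} Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \textit{ICLR}, 2022.
\bibitem[MV26]{MV26} L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
\bibitem[NRSS22]{NRSS22} M. S. Nacson, K. Ravichandran, N. Srebro, and D. Soudry. Implicit bias of the step size in linear diagonal neural networks. \textit{ICML}, 2022.
\bibitem[Pol87]{Pol87} B. T. Polyak. \textit{Introduction to Optimization}. Optimization Software, 1987.
\bibitem[PRF22]{PRF22} L. Pillaud-Vivien, J. Reygner, and N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. \textit{COLT}, 2022.
\bibitem[Reg26]{Reg26} E. Regis. Variational structure at the edge of stability. arXiv:2608.21660, 2026.
\bibitem[RWY10]{RWY10} G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \textit{JMLR} 11, 2010.
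\bibitem[RWY11]{RWY11} G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \textit{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem[VKR19]{VKR19} T. Va\v{s}kevi\v{c}ius, V. Kanade, and P. Rebeschini. Implicit regularization for optimal sparse recovery. \textit{NeurIPS}, 2019.
\bibitem[WML23]{WML23} K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? \textit{ICLR}, 2023.
\bibitem[ZYH22]{ZYH22} P. Zhao, Y. Yang, and Q.-C. He. High-dimensional linear regression via implicit regularization. \textit{Biometrika} 109, 2022.
\end{thebibliography}
}

\appendix

\section{CDP dynamics without a manifold of minima}\label{app:general}

\subsection{Conventions}

Let $\cL$ be $(\delta,M)$-gapped on $\Omega$, and let $\nu\in(0,\frac12]$. We use a parameter $0<\eps\leq\eps_0$, where $\eps_0$ is a small absolute multiple of $\delta^2$. We also use a level $\ell_0=\ell_0(\delta,\nu,\eps)>0$, chosen small enough for the lemmas below. A point $\theta\in\Omega$ is \textit{admissible} if
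\[
0<M^2\cL(\theta)\leq\ell_0,\qquad\alpha(\theta)\geq\nu,\qquad4(1-\delta\eps/20)\leq\phi'\leq4\ \text{ on }[0,2\cL(\theta)].
\]
Split the loss as $\cL=q+r$, where $q\coloneqq\alpha\cL$, and put $B\coloneqq r/q=1/\alpha-1$. An admissible point is \textit{aligned} if $B\leq\eps$.

Replacing $\cL$ by $w\mapsto M^2\cL(\theta+w/(M\sqrt{\lambda_1(\theta)}))$ and $\kappa$ by $\kappa/M^2$ conjugates the iteration. It preserves $\alpha$ and $e_k$, and shifts $A$ and $\log\lambda_1$ by the same constant. In local estimates we may therefore \textit{normalize at $\theta$}: we assume that $\lambda_1(\theta)=1$ and that the derivatives of orders $3,4,5$ are bounded by $1$ on the unit ball around $\theta$. We then write $s\coloneqq\sqrt{\cL(\theta)}$, and $g,H,v$ for the gradient, Hessian, and top eigenvector at $\theta$. A superscript $+$ means evaluation at $T(\theta)$. No implicit constant in Lemmas~\ref{lem:align}, \ref{lem:descent}, \ref{lem:floor}, or~\ref{lem:chord} depends on $d$ or $\kappa$.

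\subsection{Alignment}

\begin{lemma}[Alignment]\label{lem:align}
Normalize at an admissible point $\theta$. With constants depending only on $\delta$ and $\nu$,
\[
\eta\leq2/\nu,\qquad0<\cL^+\leq C\cL,\qquad\lambda_1^+=1+\cO(s),\qquad B^+\leq\max\{\eps,(1-\delta\eps/3)B\}.
\]
If $\theta$ is aligned, then, with absolute constants,
\begin{equation}\label{eq:cone}
\eta=2+\cO(\eps),\qquad\frac{\norm g^2}{2\cL}=1+\cO(\eps),\qquad\frac{\cL^+}{\cL}=1+\cO(\eps),\qquad\frac g{\norm g}=\pm v+\cO(\sqrt\eps).
\end{equation}
\end{lemma}

\begin{proof}
We use the nonnegativity of the loss three times. Expanding $\cL(\theta+w)+\cL(\theta-w)\geq0$ with $\norm w^2=s$ gives $H\succeq-3sI$, so $\norm H_{\mathrm{op}}=1$. Expanding $\cL(\theta-sg/\norm g)\geq0$ gives $\norm g\leq2s$. Now write $g=g_1v+g_\perp$ and $\mu\coloneqq1-\delta$, so that $q=g_1^2/2\geq\nu s^2$. Expanding $\cL(\theta-g_1v-g_\perp/\mu)\geq0$ gives
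\begin{equation}\label{eq:gperp}
\norm{g_\perp}^2\leq2\mu r+\cO(s^3).
\end{equation}
In particular, $B\geq-\cO(s)$. Since $\eta=4\chi\cdot(q+r)/(2q+\norm{g_\perp}^2)$ and $1-\delta\eps/20\leq\chi\leq1$,
\begin{equation}\label{eq:eta}
2\Bigl(1-\frac{\delta\eps}{20}\Bigr)\frac{1+B}{1+\mu B}-\cO(s)\leq\eta\leq2\chi(\kappa\cL)(1+B)\leq\frac2\nu.
\end{equation}

The step has length $\cO(s)$. Hence $g^+=(I-\eta H)g+\cO(s^2)$, $\lambda_1^+=1+\cO(s)$, and, by the gap, $v^+=v+\cO(s)$. Expanding the loss as well, we get
\begin{equation}\label{eq:qr}
q^+=(\eta-1)^2q+\cO(s^3),\qquad r^+=r-\eta\norm{g_\perp}^2+\frac{\eta^2}2g_\perp^THg_\perp+\cO(s^3).
\end{equation}
Thus $\cL^+\leq C\cL$. Also $g^+\neq0$, which forces $\cL^+>0$. We have $g_\perp^THg_\perp\leq\mu\norm{g_\perp}^2$. If $\eta\mu\leq2$, this gives $r^+\leq r+\cO(s^3)$. Otherwise, with \eqref{eq:gperp}, it gives $r^+\leq(\eta\mu-1)^2r+\cO(s^3)$. Therefore
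\[
B^+\leq\vartheta^2B+\cO(s),\qquad\vartheta\coloneqq\frac{\max\{1,\eta\mu-1\}}{\eta-1}.
\]
If $B\geq\eps/2$, then \eqref{eq:eta} gives $\eta\geq2+\delta\eps/2$. Since $(\eta\mu-1)/(\eta-1)\leq1-\delta$, we get $\vartheta\leq1-\delta\eps/3$, and so $B^+\leq(1-\delta\eps/3)B$ for small $\ell_0$. If $B\leq\eps/2$, then $\vartheta^2\leq3/2$ and $B^+\leq\eps$.

For an aligned point, choose $\ell_0$ so that all relative errors $\cO(s)$ above are at most $\eps$. Then \eqref{eq:cone} follows from \eqref{eq:gperp}, \eqref{eq:eta}, and \eqref{eq:qr}.
\end{proof}

\subsection{Descent and finite length}

Note that $V_k=\mathcal V(\theta_k,\theta_{k+1},\theta_{k+2})$, where
\[
\mathcal V(x,y,x')\coloneqq A(x,y)+\frac{\norm{x'-x}^2}{\delta\norm{x-y}^2}.
\]

\begin{lemma}[Descent]\label{lem:descent}
If $\theta_k$ is aligned, then the next three iterates are defined and, with absolute constants,
\begin{gather}
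\norm{e_k}=\cO(\sqrt\eps),\qquad V_k=\log\lambda_1(\theta_k)+G(\kappa\cL(\theta_k))+\cO(\eps/\delta),\label{eq:Vvalue}\\
V_{k+1}\leq V_k-\tfrac12\norm{e_k}^2,\qquad\norm{\nabla\mathcal V(\theta_k,\theta_{k+1},\theta_{k+2})}=\cO\Bigl(\frac{\norm{e_k}}{\delta h_k}\Bigr).\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
Normalize at $\theta_k$, and take $\ell_0\leq\eps^2$. By \eqref{eq:cone}, $g^+=-g+\cO(\sqrt\eps s)$ and $\eta^+=2+\cO(\sqrt\eps)$. Also $h_k^2=8\cL(\theta_k)(1+\cO(\eps))$. Since $\theta_{k+2}-\theta_k=-\eta g-\eta^+g^+$, we get $\norm{e_k}=\cO(\sqrt\eps)$ and $h_{k+1}=h_k(1+\cO(\sqrt\eps))$. Substituting in \eqref{eq:A}, and using $tG'(t)=1/\chi(t)-1\leq1$ in the relevant range, gives \eqref{eq:Vvalue}.

Let $x$ lie on the segment $[\theta_k,\theta_{k+2}]$. The quantities $\cL(x)$, $\nabla\cL(x)$, $\nabla^2\cL(x)$, and $x-\theta_{k+1}$ agree with their values at $x=\theta_k$ up to relative error $\cO(\sqrt\eps)$. Moreover $\phi'$ and $\phi/\cL$ equal $4+\cO(\eps)$ there. Set $S_0\coloneqq I+2vv^T-2H$. Then \eqref{eq:hessA}, \eqref{eq:DT}, and \eqref{eq:cone} give, in operator norm,
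\[
\frac{h_k^2}2\nabla_x^2A(x,\theta_{k+1})=-S_0+\cO(\sqrt\eps),\qquad DT(x)=(I-2vv^T)S_0+\cO(\sqrt\eps).
\]
By the symmetry of $A$, \eqref{eq:crit}, and Taylor's formula on the segment,
\[
A(\theta_{k+1},\theta_{k+2})-A(\theta_k,\theta_{k+1})=-e_k^TS_0e_k+\cO(\sqrt\eps)\norm{e_k}^2.
\]
Since $\theta_{k+3}-\theta_{k+1}=T(\theta_{k+2})-T(\theta_k)$, integrating $DT$ on the same segment gives
\[
\norm{e_{k+1}}^2=e_k^TS_0^2e_k+\cO(\sqrt\eps)\norm{e_k}^2.
\]
We have $S_0v=v$, and the spectrum of $S_0$ lies in $[-1+2\delta,1+6s]$. The concave function $f(\tau)=\tau+(1-\tau^2)/\delta$ has $f(-1+2\delta)=3-2\delta$ and $f(1)=1$. Hence $f(S_0)\succeq(1-\cO(s/\delta))I$, and
\[
V_{k+1}-V_k\leq-\bigl(1-\cO(\sqrt\eps/\delta)\bigr)\norm{e_k}^2\leq-\tfrac12\norm{e_k}^2.
\]

Finally, let $(x,y,x')=(\theta_k,\theta_{k+1},\theta_{k+2})$. By \eqref{eq:crit}, $\nabla_xA(x,y)=0$ and $\nabla_yA(x',y)=0$. Therefore
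\[
\norm{\nabla_yA(x,y)}=2\Bigl\lVert\frac{y-x}{\norm{y-x}^2}-\frac{y-x'}{\norm{y-x'}^2}\Bigr\rVert=\frac{2\norm{e_k}}{h_{k+1}}.
\]
The second term of $\mathcal V$ has gradient $\cO(\norm{e_k}/(\delta h_k))$ by direct differentiation.
\end{proof}

We use the following theorem of Kurdyka \cite[Theorem 1]{Kur98}. Let $F>0$ be differentiable on a bounded open set and definable in an o-minimal structure. Then there is a positive, increasing, definable $C^1$ function $\Phi$ such that $\Phi'(F)\norm{\nabla F}\geq1$ wherever $F$ is sufficiently small. We may take $\Phi$ concave near $0$. Indeed, $\Phi'$ is monotone near $0$ by definability, and if it is nondecreasing we can replace $\Phi$ by a linear function. The theorem requires no regularity at the boundary. This matters because $\mathcal V$ is singular at the zeros of $\cL$.

\begin{lemma}[Finite length]\label{lem:length}
If $\Omega$ is bounded, $\inf_\Omega\lambda_1>0$, and $\theta_k$ is aligned for all large $k$, then $\sum_k\norm{\theta_{k+2}-\theta_k}<\infty$. The limits of the even and odd iterates either form a period-two orbit or coincide at a zero of $\cL$.
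\end{lemma}

\begin{proof}
By Lemma~\ref{lem:descent}, $V_k$ eventually decreases to a finite limit $V_\infty$. If some $e_k$ vanishes, the trajectory is periodic from then on. Otherwise $V_k>V_\infty$ for all large $k$. Let $Q$ be a bounded open box containing $\Omega$. Consider $F=\mathcal V-V_\infty$ on the open subset of $Q^3$ where $\cL(x)\cL(y)>0$, $x\neq y$, and $\mathcal V>V_\infty$. It is built from arithmetic operations, logarithms, and analytic functions restricted to compact boxes. It is therefore definable in $\real_{\mathrm{an},\exp}$, which is o-minimal \cite{DM94}. Concavity and \eqref{eq:descent} give, for large $k$,
\[
\Phi(V_k-V_\infty)-\Phi(V_{k+1}-V_\infty)\geq\frac{V_k-V_{k+1}}{\norm{\nabla\mathcal V(\theta_k,\theta_{k+1},\theta_{k+2})}}\geq c\delta h_k\norm{e_k}=c\delta\norm{\theta_{k+2}-\theta_k}.
\]
Summing proves the first claim. By \eqref{eq:cone}, $h_k^2\asymp\cL(\theta_k)\asymp\norm{\nabla\cL(\theta_k)}^2$. If the two limits coincide, their loss is thus zero. Otherwise $T$ is continuous at both limits and exchanges them.
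\end{proof}

\subsection{The valley floor}

The next lemma is needed only for $\CDPexp$. For $\theta\in\Omega$, let $\pi(\theta)$ minimize $\cL$ on the segment $\theta+\tau v_1(\theta)$, $|\tau|\leq1/(2M\sqrt{\lambda_1(\theta)})$, on which $\cL$ is strongly convex. Put $\hat r(\theta)\coloneqq\cL(\pi(\theta))$.

\begin{lemma}\label{lem:floor}
Normalize at an aligned point $\theta$ with $T(\theta)\in\Omega$. With constants depending only on $\delta$,
\[
\hat r=r+\cO(s^3),\qquad\hat r^+\leq\hat r-\delta\norm{\nabla\cL(\pi(\theta))}^2+\cO(s^4).
\]
\end{lemma}

\begin{proof}
The minimizer is $\pi=\theta-(g_1+\cO(s^2))v$, which gives the first claim. The gradient $g_\pi\coloneqq\nabla\cL(\pi)$ is orthogonal to $v$ and equals $g-g_1v+\cO(s^2)$. Since $v^+=v+\cO(s)$,
\[
T(\theta)-(1-\eta)g_1v^+=\pi-\eta g_\pi+\cO(s^2).
\]
The left side lies on the segment that defines $\hat r^+$. Expanding at $\pi$ therefore gives
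\[
\hat r^+\leq\hat r-\Bigl(\eta-\frac{\eta^2}2\bigl(1-\delta+\cO(s)\bigr)\Bigr)\norm{g_\pi}^2+\cO(s^2\norm{g_\pi}+s^4).
\]
The bracket is at least $3\delta/2$, because $\eta=2+\cO(\eps)$. Young's inequality finishes the proof.
\end{proof}

\subsection{Expansions at the midpoint}

Let $\psi(\ell)\coloneqq\ell-\phi(\ell)/4=\ell(1-\chi(\kappa\ell))$, and define
\[
m_k\coloneqq\frac{\theta_k+\theta_{k+1}}2,\qquad t_k\coloneqq\frac{h_k}2,\qquad\rho_k\coloneqq\frac{\lambda_1(m_k)t_k^2}2.
\]

\begin{lemma}[Midpoint expansions]\label{lem:chord}
Normalize at an aligned iterate $x=\theta_k$, let $y=\theta_{k+1}$, and drop the index $k$. Write $\phi_x=\phi(\cL(x))$, and similarly for $y$ and $\psi$. Evaluate $\lambda_1$, $v_1$, and $c_j=\nabla^j\cL[v_1,\dots,v_1]$ at $m$. Then, with constants depending only on $\delta$,
\begin{align}
\phi_x,\ \phi_y&=4\rho\,\bigl(1+\cO(t+\norm e)\bigr),\label{eq:phirho}\\
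\nabla\cL(m)&=-\rho\Bigl(\nabla\log\lambda_1-\frac{2\gamma}{3(\gamma-2)}\frac{c_3}{\lambda_1}v_1\Bigr)+\cO(t^4+t\norm e),\label{eq:gradm}\\
\cL(m)&=\frac{\psi_x+\psi_y}2+\frac{c_4\rho^2}{6\lambda_1^2}+\frac\rho2\log\frac{h_{k+1}}{h_k}+\cO(t^5+t^3\norm e+t^2\norm e^2).\label{eq:valm}
\end{align}
Here $\gamma\in[3,4]$ is the value of $\phi'$ at a point between $\cL(x)$ and $\cL(y)$.
\end{lemma}

\begin{proof}
Write $x=m+tu$ and $y=m-tu$ with $\norm u=1$, and note that $t\asymp s$. Since $\theta_{k+2}-y=2t(u+e)$, the two updates say exactly that
\[
\nabla\cL(x)=\frac{\phi_x}{2t}u,\qquad\nabla\cL(y)=-\frac{\phi_y}{2t}\frac{u+e}{\norm{u+e}^2}.
\]
We compare these with the expansions
\[
\nabla\cL(m\pm tu)=\nabla\cL(m)\pm tH_mu+\frac{t^2}2\nabla^3\cL(m)[u,u]\pm\frac{t^3}6\nabla^4\cL(m)[u,u,u]+\cO(t^4),
\]
where $H_m\coloneqq\nabla^2\cL(m)$.

First take the difference of the two gradients. Its component orthogonal to $u$ gives
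\[
H_mu-(u^TH_mu)u=\cO(t^2+\norm e).
\]
By \eqref{eq:cone}, $u^TH_mu$ is at distance at least $\delta/4$ from every eigenvalue of $H_m$ other than $\lambda_1$. For a suitable sign of $v_1$, it follows that $u=v_1+\cO(t^2+\norm e)$. Consequently,
\[
u^TH_mu=\lambda_1+\cO(t^4+\norm e^2),\qquad\nabla^3\cL(m)[u,u]=\nabla\lambda_1+\cO(t^2+\norm e).
\]
Next, $\ip u{u+e}/\norm{u+e}^2=1-\log(h_{k+1}/h_k)+\cO(\norm e^2)$. The component of the difference along $u$, multiplied by $t/4$, thus gives
\begin{equation}\label{eq:phisum}
\frac{\phi_x+\phi_y}8=\rho+\frac{c_4t^4}{12}+\frac{\phi_y}8\log\frac{h_{k+1}}{h_k}+\cO(t^5+t^4\norm e+t^2\norm e^2).
\end{equation}

Now take the average of the two gradients. With $E\coloneqq(\phi_x-\phi_y)/(4t)$, it gives
\begin{equation}\label{eq:gradsum}
\nabla\cL(m)+\rho\nabla\log\lambda_1=Eu+\cO(t^4+t\norm e).
\end{equation}
The mean value theorem and the expansion of $\cL(x)-\cL(y)$ give
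\[
E=\frac\gamma2\Bigl(\ip{\nabla\cL(m)}u+\frac{c_3t^2}6\Bigr)+\cO(t^4+t^2\norm e).
\]
By \eqref{eq:gradsum}, $\ip{\nabla\cL(m)}u=E-c_3t^2/2+\cO(t^4+t\norm e)$. Solving for $E$,
\begin{equation}\label{eq:E}
E=\frac{\gamma c_3t^2}{3(\gamma-2)}+\cO(t^4+t\norm e).
\end{equation}
With \eqref{eq:gradsum} this proves \eqref{eq:gradm}, and with \eqref{eq:phisum} it proves \eqref{eq:phirho}. Finally,
\[
\frac{\cL(x)+\cL(y)}2=\cL(m)+\rho+\frac{c_4t^4}{24}+\cO(t^5+t^4\norm e+t^2\norm e^2).
\]
Subtracting \eqref{eq:phisum}, and using \eqref{eq:phirho} and $t^4=4\rho^2/\lambda_1^2$, proves \eqref{eq:valm}.
\end{proof}

\subsection{The interpolation threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The loss is gapped on a small ball $\Omega$ around $p$. Also $\phi'\leq4$, and $\phi'(\ell)\to4$ as $\ell\to0$. Hence, for any $\eps$ and $\nu$, each point of $\Omega$ with $\alpha\geq\nu$ and sufficiently small positive loss is admissible. Constants in this proof may depend on $p$ and $\kappa$, and $o(1)$ refers to $\theta_k\to p$.

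Evaluate the Hessian $H$ and the quantities $\lambda_1,v_1,c_3,c_4$ at $p$, and put
\[
\xi\coloneqq\nabla\log\lambda_1-\frac{4c_3}{3\lambda_1}v_1,\qquad\kappa'\coloneqq\kappa+\frac{c_4}{6\lambda_1^2}.
\]
Since $\psi(\ell)=\kappa\ell^2+\cO(\ell^3)$, Lemma~\ref{lem:chord} gives, at aligned iterates,
\begin{align}
\nabla\cL(m_k)&=-\rho_k(\xi+o(1))+\cO(t_k\norm{e_k}),\label{eq:p1}\\
\frac12\log\frac{h_{k+1}}{h_k}&=\frac{\cL(m_k)}{\rho_k}-\rho_k(\kappa'+o(1))+\cO(t_k\norm{e_k}+\norm{e_k}^2).\label{eq:p2}
\end{align}
The vectors $\nabla\log\lambda_1$ and $\xi$ differ only along $v_1$, where their components are $c_3/\lambda_1$ and $-c_3/(3\lambda_1)$. Therefore
\begin{equation}\label{eq:xi}
\sup_w\Bigl\{\ip\xi w-\tfrac12w^THw\Bigr\}-\kappa'=\kappa_c(p)-\kappa.
\end{equation}

(a) Take $\eps=\eps_0$ and $\nu<\limsup_k\alpha(\theta_k)$. By Lemma~\ref{lem:align}, all late iterates are aligned. By Lemma~\ref{lem:descent}, $\sum_k\norm{e_k}^2<\infty$. Suppose that $\kappa<\kappa_c(p)$. By \eqref{eq:xi}, some $w$ satisfies $\ip\xi w-\frac12w^THw>\kappa'$. Expanding $\cL(m_k+\rho_kw)\geq0$ and using \eqref{eq:p1},
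\[
\frac{\cL(m_k)}{\rho_k}\geq\rho_k\Bigl(\ip\xi w-\tfrac12w^THw-o(1)\Bigr)-\cO(t_k\norm{e_k}).
\]
Insert this in \eqref{eq:p2} and apply Young's inequality to $t_k\norm{e_k}$. For large $k$ we get $\log(h_{k+1}/h_k)\geq-C\norm{e_k}^2$. Then $h_k$ is bounded away from zero, contradicting $\theta_k\to p$.

(b) Write $m$ near $p$ as $p'+w$, with $p'\in\cM$ and $w$ normal to $\cM$ at $p'$. As $m\to p$, we have $\nabla\cL(m)=Hw+o(\norm w)$, $\cL(m)=\frac12w^THw+o(\norm w^2)$, and $\norm w=\cO(\norm{\nabla\cL(m)})$. With $H^\dagger$ the pseudoinverse, this gives
\[
\cL(m)=\tfrac12\nabla\cL(m)^TH^\dagger\nabla\cL(m)+o(\norm{\nabla\cL(m)}^2).
\]
By \eqref{eq:xi}, $\frac12\xi^TH^\dagger\xi<\kappa'$. After shrinking $\Omega$, equations \eqref{eq:p1} and \eqref{eq:p2} and Young's inequality show that every aligned iterate satisfies
\begin{equation}\label{eq:contract}
\log(h_{k+1}/h_k)\leq-c\rho_k+C\norm{e_k}^2.
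\end{equation}

Take $\Omega$ to be a closed ball of radius $\varrho$ in which $p$ is the only critical point and the strict minimum of $\lambda_1|_\cM$. By compactness there is $\omega>0$ such that $\log\lambda_1>\log\lambda_1(p)+2\omega$ at all points of sufficiently small loss in the shell $\varrho/2\leq\norm{\theta-p}\leq\varrho$. Choose $\eps$ so that the error in \eqref{eq:Vvalue} is at most $\omega/4$. Then choose a loss level $\ell_1$ below which the shell bound holds, points of $\Omega$ with $\alpha\geq\nu$ are admissible, and their steps are shorter than $\varrho/2$.

If $\theta_0$ is close to $p$, Lemma~\ref{lem:align} gives an aligned iterate $\theta_{k_0}$ after boundedly many steps, still close to $p$. While the iterates stay in $\Omega\cap\{\cL\leq\ell_1\}$, they stay aligned. Lemma~\ref{lem:descent} then gives $\log\lambda_1(\theta_k)\leq\log\lambda_1(p)+\omega$ and a uniform bound on $\sum_k\norm{e_k}^2$. By \eqref{eq:contract}, $\cL(\theta_k)\leq C\cL(\theta_0)$, which is below $\ell_1/2$ for $\theta_0$ close to $p$. Thus the loss never reaches $\ell_1$ and the iterates never enter the shell. They remain aligned forever.

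Lemma~\ref{lem:length} now applies, and \eqref{eq:contract} excludes a period-two limit. So $\theta_k$ converges to some $p'\in\cM\cap\Omega$. By (a), $\kappa_c(p')<\infty$, so $\nabla\lambda_1(p')$ is orthogonal to $T_{p'}\cM$. Hence $p'=p$.
\end{proof}

\subsection{Conclusion of the proof}

We use the \L ojasiewicz inequality \cite{Loj65} in the following form. On each bounded set there is $\vartheta<1$ such that $\norm{\nabla\cL}\geq\cL^\vartheta$ wherever $\cL$ is sufficiently small. In particular,
\begin{equation}\label{eq:loj}
\norm{\nabla\cL}/\cL\to\infty\quad\text{as }\cL\downarrow0,\text{ uniformly on bounded sets}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps=\eps_0\leq10^{-3}$, small enough that the error in \eqref{eq:Vvalue} is at most $0.1$ and that $\cL^+\leq2\cL$ in \eqref{eq:cone}. Put $a\coloneqq\delta\eps_0/20$ and $b\coloneqq a^2/10^4$. For $\CDPsat$,
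\[
\frac{\phi'(\ell)}4=1-a\,\frac{t(2a+t)}{(a+t)^2}\in[1-a,1],\qquad t=\kappa\ell,
\]
so the admissibility condition on $\phi'$ always holds. For $\CDPexp$ we have $1-2t\leq\phi'/4\leq1$, so it holds when $\kappa\cL\leq a/4$.

\textit{Entry.} By Lemma~\ref{lem:align}, alignment takes at most $k_0=k_0(\delta,\nu)$ steps, each of which multiplies the loss by a bounded factor. Choose $c$ small and $\kappa/M^2$ large. By induction, the iterates up to time $k_0$ satisfy $\kappa\cL\leq b$ and $\lambda_1\leq1.01\lambda_1(\theta_0)$, so they lie in $\Omega$ and are admissible. Thus $\theta_{k_0}$ is aligned, and $V_{k_0}\leq\log\lambda_1(\theta_0)+0.2$.

\textit{Part (i) for $\CDPsat$.} Suppose that $\theta_{k_0},\dots,\theta_k$ are aligned. By Lemma~\ref{lem:descent},
\begin{equation}\label{eq:apriori}
\log\lambda_1(\theta_k)+G(\kappa\cL(\theta_k))\leq\log\lambda_1(\theta_0)+0.3.
\end{equation}
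Hence $\lambda_1(\theta_k)\leq2\lambda_1(\theta_0)$. Since $G(t)\geq a\log(1+t/a)$, also $\kappa\cL(\theta_k)\leq C_1\coloneqq a(2\Lambda)^{1/a}$. By Lemma~\ref{lem:align}, the next iterate has $\lambda_1\leq3\lambda_1(\theta_0)$ and $\kappa\cL\leq2C_1$. For $C\geq2C_1/\ell_0$ it therefore lies in $\Omega$ and is aligned. This closes the induction. Since $V_k\geq\log\inf_\Omega\lambda_1-0.1$, summing \eqref{eq:descent} completes (i).

\textit{Part (i) for $\CDPexp$.} We add to the induction the two bounds
\[
\kappa\hat r(\theta_k)\leq2b,\qquad\kappa q(\theta_k)\leq a/10,
\]
which hold at time $k_0$. By Lemma~\ref{lem:floor} they imply $\kappa\cL(\theta_k)\leq a/8$. Together with \eqref{eq:apriori}, this shows as before that $\theta_{k+1}$ lies in $\Omega$ and is aligned. It remains to propagate the two bounds. In the original units, Lemma~\ref{lem:floor} reads
\[
\hat r^+\leq\hat r-\frac\delta{\lambda_1}\norm{\nabla\cL(\pi)}^2+\cO(M^2\cL^2).
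\]
If $\kappa\hat r\leq b$, then $\kappa\hat r^+\leq b+\cO(M^2/\kappa)\leq2b$. Otherwise $b\cL\leq\cL(\pi)\leq1/\kappa$, and \eqref{eq:loj} gives $\hat r^+\leq\hat r$ for large $\kappa$.

If $\kappa q\leq a/20$, then \eqref{eq:qr} gives $q^+\leq2q$. Otherwise, for large $\kappa$, we have $\kappa\cL\geq a/21$ and $B\leq40b/a+\cO(s)\leq a/200$. Then \eqref{eq:eta} gives
\[
1\leq\eta\lambda_1\leq2e^{-a/21}(1+a/200)\leq2-a/20,
\]
and \eqref{eq:qr} gives $q^+\leq q$. Both bounds persist, and (i) follows.

\textit{Part (ii)} is Lemma~\ref{lem:length}.

\textit{Part (iii).} Since $e_k\to0$, the estimates in Lemma~\ref{lem:chord} and its proof pass to the limit with $e=0$ and $h_{k+1}=h_k$. We keep that notation and normalization. As $\eta(x)=4t^2/\phi_x$ and $\eta(y)=4t^2/\phi_y$, equations \eqref{eq:phisum} and \eqref{eq:E} give
\[
z-m=t\,\frac{\phi_y-\phi_x}{\phi_x+\phi_y}\,u=-\frac E{\lambda_1(m)}u+\cO(t^4),\qquad E=\cO(t^2).
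\]
Since $H_mu=\lambda_1(m)u+\cO(t^2)$, we get $\nabla\cL(z)=\nabla\cL(m)-Eu+\cO(t^4)$. By \eqref{eq:gradsum},
\begin{equation}\label{eq:zgrad}
\nabla\cL(z)+\rho\nabla\log\lambda_1(z)=\cO(t^4).
\end{equation}
Both $z-m$ and $\nabla\cL(m)$ are $\cO(t^2)$, so $\cL(z)=\cL(m)+\cO(t^4)$. Moreover $\cL(x)-\cL(y)=\cO(t^3)$, $|\psi''|=\cO(\kappa)$, and $\kappa t^2=\cO(1)$. Hence \eqref{eq:valm} and \eqref{eq:phisum} give
\[
\cL(z)=\psi(\ell)+\cO(t^4),\qquad\rho=\ell\chi(\kappa\ell)+\cO(t^4).
\]
Define $\tilde\kappa\coloneqq\cL(z)/\rho^2$. Then
\[
\tilde\kappa=\frac{1-\chi(\kappa\ell)}{\ell\,\chi(\kappa\ell)^2}+\cO(1).
\]
The first term is comparable to $\kappa$ because $\kappa\ell=\cO(1)$. For $\kappa/M^2$ large, it follows that $\tilde\kappa\asymp\kappa$ and $\cL(z)>0$. By \eqref{eq:zgrad},
\[
\nabla\cJ_{\tilde\kappa}(z)=\nabla\log\lambda_1(z)+\frac{\nabla\cL(z)}\rho=\cO(\ell).
\]
Undoing the normalization proves (iii). We also have $\norm{\nabla\cL(z)}/\cL(z)=\cO(1/(\kappa\ell))$. For a fixed loss, \eqref{eq:loj} thus forces $\kappa\ell\to0$ as $\kappa\to\infty$, and so $\tilde\kappa/\kappa\to1$.

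\textit{Part (iv).} By Lemma~\ref{lem:length}, $\cL(x)=0$. Put $\tilde\kappa\coloneqq\kappa+\beta(x)$, and note that $|\beta(x)|\leq M^2$. By Theorem~\ref{thm:threshold}(a),
\[
\ip{\nabla\log\lambda_1(x)}w\leq\tilde\kappa+\tfrac12w^T\nabla^2\cL(x)w\quad\text{for all }w.
\]
Optimizing over real multiples of $w$ gives $|\ip{\nabla\log\lambda_1(x)}w|\leq(2\tilde\kappa\,w^T\nabla^2\cL(x)w)^{1/2}$. The right side is the one-sided derivative of $2\sqrt{\tilde\kappa\cL}$ at $x$ in the direction $w$. This proves (iv).
\end{proof}

\section{Sparse regression with diagonal linear networks}\label{app:sparse}

We prove Theorem~\ref{thm:sparse}. Dividing $Y,w_\star,\sigma$ by $R$, dividing $\theta$ by $\sqrt R$, and multiplying $\kappa$ by $R^2$, we may assume $R=1$. Constants may depend on $D$ and $\nu$ unless they are called absolute.

Let $\ip\cdot\cdot_n$ be the Euclidean inner product on $\real^n$ divided by $n$, with norm $\norm\cdot_n$. Let $X_1,\dots,X_d$ be the columns of $X$, and set $X_{d+j}\coloneqq-X_j$. The residual is $\res(\theta)\coloneqq Xw(\theta)-Y$, so that $\cL=\frac12\norm\res_n^2$. We write $\res_k\coloneqq\res(\theta_k)$ and $S_\star$ for the support of $w_\star$.

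\subsection{The random design}

Put $\tau\coloneqq9\sqrt{\log d/n}$. The hypotheses imply $n\geq Cs_\star\log d$. With probability at least $1-C/d$, for all $i,j\leq d$ and all $\Delta\in\real^d$,
\begin{gather}
\tfrac12\leq\ip{X_i}{X_j}_n\leq3,\qquad\norm Z_n\leq2,\qquad|\ip{X_j}Z_n|\leq\tau\norm Z_n,\label{eq:design}\\
\norm{X\Delta}_n\geq\tfrac18\norm\Delta-\tau\norm\Delta_1.\label{eq:re}
\end{gather}
The bounds \eqref{eq:design} follow from Bernstein's inequality, concentration on the sphere, and a union bound. For \eqref{eq:re}, project $X\Delta$ orthogonally to the all-ones vector. This replaces $X$ by a standard Gaussian matrix $X'$ with $n-1$ rows. By \cite[Theorem 1]{RWY10}, with probability at least $1-Ce^{-cn}$,
\[
\norm{X'\Delta}\geq\tfrac14\sqrt{n-1}\,\norm\Delta-9\sqrt{\log d}\,\norm\Delta_1\quad\text{for all }\Delta.
\]
The rest of the argument is deterministic.

\subsection{The spectral gap}

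We apply Theorem~\ref{thm:main} with $\delta=1/10$ and $\Lambda=26D$, taking $\Omega$ to be the whole set \eqref{eq:sublevel}. On this set, $\norm\res_n=\cO(\kappa^{-1/2})$.

First, $\norm\theta^2\geq\norm{w(\theta)}_1\geq\frac12$ on $\Omega$. Otherwise $\Delta=w(\theta)-w_\star$ satisfies $\norm{\Delta_{S_\star^c}}_1\leq\norm{\Delta_{S_\star}}_1$, and so $\frac12\leq\norm\Delta_1\leq2\sqrt{s_\star}\norm\Delta$. Then \eqref{eq:re} gives $\norm{X\Delta}_n\geq1/(64\sqrt{s_\star})$. This contradicts $\norm{X\Delta}_n\leq\norm\res_n+2\sigma$, since $\kappa\geq Cs_\star$ and $\sigma\sqrt{s_\star}\leq c$.

Let $J$ be the Jacobian of $\res$, with columns $2\theta^{(j)}X_j$, and let $J^*$ be its adjoint for $\ip\cdot\cdot_n$. Then
\[
\nabla^2\cL=J^*J+2\operatorname{diag}\bigl(\ip{X_j}\res_n\bigr)=J^*J+\cO(\kappa^{-1/2}).
\]
After conjugation by a diagonal matrix of signs, $J^*J$ has entries $N_{ij}=4|\theta^{(i)}||\theta^{(j)}|\Sigma_{ij}$ with $\Sigma_{ij}\in[\frac12,3]$. Its top eigenvalue $\lambda$ lies in $[2\norm\theta^2,12\norm\theta^2]$. Let $f$ be its Perron vector on the support of $\theta$. The stochastic matrix with entries
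\[
\frac{N_{ij}f_j}{\lambda f_i}=\frac{\Sigma_{ij}|\theta^{(j)}|f_j}{\sum_l\Sigma_{il}|\theta^{(l)}|f_l}\geq\frac16\cdot\frac{|\theta^{(j)}|f_j}{\sum_l|\theta^{(l)}|f_l}
\]
is similar to $N/\lambda$ on that support. By Doeblin's argument, it contracts the oscillation of a vector by the factor $5/6$. All other eigenvalues of $J^*J$ are therefore at most $5\lambda/6$. For large $\kappa$, we conclude that on $\Omega$
\[
\norm\theta^2\leq\lambda_1\leq13\norm\theta^2,\qquad\lambda_2\leq0.9\lambda_1.
\]
In particular, $\Omega$ is bounded and $\lambda_1(\theta_0)\leq26D\inf_\Omega\lambda_1$.

Finally, $Xw(\theta)=\mathcal Q(\theta,\theta)$ for the bilinear map $\mathcal Q(\theta,\theta')=\sum_j\theta^{(j)}\theta'^{(j)}X_j$, which has norm at most $\sqrt3$. Hence $\norm{\nabla^3\cL(\theta)}_{\mathrm{op}}=\cO(\norm\theta)$, $\norm{\nabla^4\cL}_{\mathrm{op}}=\cO(1)$, and $\nabla^5\cL=0$, with absolute constants. The loss is thus $(1/10,M)$-gapped on $\Omega$ for an absolute constant $M$, and Theorem~\ref{thm:main} applies. The limit $\hat w$ exists, and $\eta_k\asymp1$ and $\rho_k\asymp\cL(\theta_k)$ for $k\geq k_0$.

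\subsection{A dual certificate}

We first show that all coordinates oscillate with comparable relative amplitude. The top left singular vector $\bar\res$ of $J$ is a nonnegative combination of $X_1,\dots,X_d$. By \eqref{eq:design}, $\ip{X_j}{\bar\res}_n\geq1/(2\sqrt3)$ for $j\leq d$. Since $\nabla\cL=J^*\res$, the gap gives
\[
\alpha=\frac{\ip{\bar\res}\res_n^2}{\norm\res_n^2}+\cO(\kappa^{-1/2}).
\]
For $k\geq k_0$ we have $\alpha(\theta_k)\geq0.999$, so $\res_k/\norm{\res_k}_n$ is within $0.05$ of $\pm\bar\res$. Therefore
\begin{equation}\label{eq:uniform}
\tfrac15\norm{\res_k}_n\leq|\ip{X_j}{\res_k}_n|\leq2\norm{\res_k}_n\qquad\text{for all }j.
\end{equation}

Let all sums below run over $k_0\leq k<K$, and define
\[
W_K\coloneqq\sum\eta_k^2\cL(\theta_k)\asymp\sum\rho_k,\qquad\zeta_K\coloneqq\frac1{W_K}\sum\eta_k\res_k.
\]
Divide \eqref{eq:valm} by $\rho_k$ and sum. Using $\psi(\ell)\leq\kappa\ell^2$ and Theorem~\ref{thm:main}(i),
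\[
0\leq\sum\frac{\cL(m_k)}{\rho_k}\leq C\kappa W_K+\frac12\log\frac{h_K}{h_{k_0}}+C.
\]
If $W_K$ were bounded, then $h_K\to0$ and the right side would tend to $-\infty$. Hence $W_K\to\infty$. As $h_K$ is bounded, the Cauchy--Schwarz inequality gives $\sum\sqrt{\cL(m_k)}\leq C\sqrt\kappa\,W_K$ for large $K$.

Since $\res$ is quadratic, $\res_k+\res_{k+1}=2\res(m_k)+\cO(\rho_k)$. Also $\eta_k=h_k^2/\phi(\cL(\theta_k))$, so \eqref{eq:phirho} gives $\eta_{k+1}/\eta_k=1+\cO(t_k+\norm{e_k})$. Thus
\begin{equation}\label{eq:pair}
\norm{\eta_k\res_k+\eta_{k+1}\res_{k+1}}_n=2\eta_k\sqrt{2\cL(m_k)}+\cO(\rho_k+\norm{e_k}^2).
\end{equation}
Pairing consecutive terms shows that $\limsup_K\norm{\zeta_K}_n\leq C_2\sqrt\kappa$ for a constant $C_2$. Let $\zeta$ be a limit point of $\zeta_K$, and put $\hat\res\coloneqq X\hat w-Y$. We claim that
\begin{equation}\label{eq:subgrad}
\zeta/N\text{ is a subgradient of }\norm\cdot_n\text{ at }\hat\res,\text{ for some number }N\asymp\sqrt\kappa.
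\end{equation}
If the iterates converge to a zero of $\cL$, then $\hat\res=0$ and we take $N=C_2\sqrt\kappa$. If they converge to an orbit $\{x,y\}$, then
\[
\zeta=\frac{\eta(x)\res(x)+\eta(y)\res(y)}{\eta(x)^2\cL(x)+\eta(y)^2\cL(y)}
\]
is a positive multiple of $\hat\res$. In the limit, \eqref{eq:valm} gives $\cL(m)\geq c\kappa\rho^2$, so \eqref{eq:pair} gives $\norm\zeta_n\geq c\sqrt\kappa$. We take $N=\norm\zeta_n$. This proves \eqref{eq:subgrad}.

The update of each coordinate is multiplicative:
\[
\theta_{k+1}^{(j)}=(1-b_{kj})\theta_k^{(j)},\qquad b_{kj}\coloneqq2\eta_k\ip{X_j}{\res_k}_n.
\]
By Lemma~\ref{lem:align}, $|b_{kj}|=\cO(\kappa^{-1/2})\leq\frac12$ for all $k\geq0$, so no coordinate ever vanishes. By \eqref{eq:uniform}, for $k\geq k_0$,
\[
-\log(1-b_{kj})-b_{kj}\asymp b_{kj}^2\asymp\eta_k^2\cL(\theta_k)
\]
with absolute constants. Summing, we find absolute constants $c_0,C_0>0$ such that
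\[
c_0\leq-\ip{X_j}{\zeta_K}_n-\frac1{2W_K}\log\frac{\theta_K^{(j)}}{\theta_{k_0}^{(j)}}\leq C_0,\qquad j=1,\dots,2d.
\]
The iterates are bounded and $W_K\to\infty$. The upper bound, applied to $j$ and $d+j$, therefore gives $|\ip{X_j}\zeta_n|\leq C_0$. If $\hat w_j>0$, then $\theta_k^{(j)}$ has a nonzero limit along one parity, and hence along both. The logarithm is then bounded, and $-\ip{X_j}\zeta_n\geq c_0$. In the same way, $\hat w_j<0$ implies $\ip{X_j}\zeta_n\geq c_0$.

Set $\omega_j\coloneqq|\ip{X_j}\zeta_n|/N$ if $\hat w_j\neq0$, and $\omega_j\coloneqq C_0/N$ otherwise. Then $c_0\leq N\omega_j\leq C_0$, and $-\ip{X_j}{\zeta/N}_n$ is a subgradient of $\omega_j|\cdot|$ at $\hat w_j$. Together with \eqref{eq:subgrad}, these are the optimality conditions for the convex objective \eqref{eq:lasso}. So $\hat w$ minimizes it.

\subsection{The estimation error}

Put $\Delta\coloneqq\hat w-w_\star$, so that $\hat\res=X\Delta-\sigma Z$. By \eqref{eq:design} and the optimality of $\hat w$,
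\begin{equation}\label{eq:basic}
-\tau\norm\Delta_1\leq\norm{\hat\res}_n-\sigma\norm Z_n\leq\omega_{\max}\norm{\Delta_{S_\star}}_1-\omega_{\min}\norm{\Delta_{S_\star^c}}_1.
\end{equation}
The hypothesis $\kappa\leq cn/\log d$ ensures $\omega_{\min}\geq2\tau$. Hence $\norm\Delta_1\leq C\norm{\Delta_{S_\star}}_1\leq C\sqrt{s_\star}\norm\Delta$, and \eqref{eq:re} gives $\norm\Delta\leq16\norm{X\Delta}_n$. Both $\tau\norm\Delta_1$ and the right side of \eqref{eq:basic} are then at most $\vartheta\norm{X\Delta}_n$, where $\vartheta=\cO(\sqrt{s_\star/\kappa})\leq\frac12$. Squaring $\norm{\hat\res}_n\leq\sigma\norm Z_n+\vartheta\norm{X\Delta}_n$ gives
\[
(1-\vartheta^2)\norm{X\Delta}_n^2\leq2\sigma\ip{X\Delta}Z_n+2\vartheta\sigma\norm Z_n\norm{X\Delta}_n\leq8\vartheta\sigma\norm{X\Delta}_n.
\]
Thus $\norm\Delta=\cO(\sigma\sqrt{s_\star/\kappa})$, which completes the proof of Theorem~\ref{thm:sparse}. \qed

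\begin{remark}[Starting points of any size]\label{rem:warmup}
Suppose that some interpolating vector has $\ell_1$ norm at most $D_0R$. Let $p$ be any interpolating point with no zero coordinate, however large its norm. A preliminary phase started at $p+\eps v_1(p)$ then produces a valid initialization for Theorem~\ref{thm:sparse} with $D=\cO(D_0)$.

To see this, run $\CDPsat$ with a damping that is large in terms of $\norm p$, and take $\eps$ small in terms of this damping. The identification \eqref{eq:lasso} needs $n\geq Cs_\star\log d$ and $\sigma\sqrt{s_\star}\leq cR$ only with absolute constants, and needs no upper bound on the damping. Since $\omega_{\max}/\omega_{\min}\leq C_0/c_0$, comparison with the given interpolator yields $\norm{\hat w}_1\leq(C_0/c_0)D_0R$. Each product $\theta_k^{(j)}\theta_k^{(d+j)}$ is multiplied by $1-b_{kj}^2$ at step $k$, so it tends to zero. Hence $\limsup_k\norm{\theta_k}^2\leq4\norm{\hat w}_1$. Late iterates also have no zero coordinate, alignment at least $0.999$, and loss as small as required. From such an iterate one can lower the damping to $\kappa\asymp n/(R^2\log d)$.
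\end{remark}

\end{document}
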